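\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Variable Controls at the Optimal Time]{Variable Controls for the Wave Equation\\ at the Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study boundary observability of the Dirichlet wave equation in dimension $d\geq2$ when some rays only touch the edge of the observation set, as happens at the optimal time. The domain is smooth and bounded, and no line is tangent to its boundary to infinite order.

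For a convex domain observed on the whole boundary we settle the case where the time equals the diameter $D$. Observability always holds if $d$ is odd. If $d$ is even, it fails exactly when the matrices of radii of curvature at the ends of some diameter add up to $D$ times the identity.

For a time-dependent open set whose unobserved rays are in general position, we prove that observability modulo a finite-dimensional space is equivalent to two conditions: almost every ray is observed, and no unobserved ray touching the set exactly twice has an action with nullity $d-1$ and odd Morse index. The finite-dimensional space is trivial if nullity $d-1$ does not occur, or if the observed part of the boundary is fixed. We give applications to moving and alternating controls.
\end{abstract}

\maketitle

\section{Introduction and formulation of the main results}
\label{s:intro}
We consider the problem
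\begin{equation}
\label{wave}
\begin{aligned}
u_{tt}-\Delta u&=0\,,&\qquad&\text{in }\Omega\times\R\,,\\
u&=0\,,&&\text{on }\partial\Omega\times\R\,,\\
(u,u_t)|_{t=0}&=(u_0,u_1)\in H^1_0(\Omega)\times L^2(\Omega)\,,
\end{aligned}
\end{equation}
with energy $E_0=\frac12\int_\Omega(|\nabla u_0|^2+|u_1|^2)\,dx$. \emph{Throughout, $d\ge2$, $\Omega\subset\R^d$ is a bounded domain of class $C^\infty$, and no straight line is tangent to $\partial\Omega$ to infinite order.} The last condition holds if $\partial\Omega$ is analytic or has positive curvature. The observation set $\Sigma$ is an open subset of $\partial\Omega\times(0,T)$.

\begin{definition}
The system is \emph{$\Sigma$-observable} if there is $c>0$ such that
\begin{equation}
\label{obs}
\int_\Sigma|\partial_\nu u|^2\,dS\,dt\geq c\,E_0
\end{equation}
for all data. It is \emph{essentially $\Sigma$-observable} if \eqref{obs} holds on a closed subspace of finite codimension.
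\end{definition}

For a string observed alternately at its two ends, Agresti, Andreucci and Loreti \cite{AAL} proved that \eqref{obs} holds if and only if the observation intervals cover the circle of rays up to a null set. In particular the optimal time is attained. For $d\geq2$ they obtained sufficient conditions by multipliers, and left open what happens at the threshold time, pointing out that this is difficult even for a fixed control set.

Geometric optics does not answer that question. Inequality \eqref{obs} holds if every ray passes through $\Sigma$ at a non-diffractive point, by Bardos, Lebeau and Rauch \cite{BLR} and, for variable sets, Le Rousseau, Lebeau, Terpolilli and Tr\'elat \cite{LLTT}. It fails if some ray misses $\overline\Sigma$. At the optimal time neither statement applies, because the last rays to be observed touch $\partial\Sigma$. We show that the outcome then depends on the second variation of the length of these rays.

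\subsection{Observation on the whole boundary}
Let $\Omega$ be convex, with diameter $D$. A \emph{diameter} is a segment $[x,y]\subset\overline\Omega$ of length $D$. The tangent spaces at its ends are parallel, and the second fundamental forms there are positive definite. We denote their inverses by $R_x,R_y$, and call the diameter \emph{flat} if
\begin{equation}
\label{flatdiam}
R_x+R_y=D\,I\,.
\end{equation}

\begin{theorem}
\label{t:diam}
Let $\Omega$ be convex and $\Sigma=\partial\Omega\times(0,D)$. If $d$ is odd, the system is $\Sigma$-observable. If $d$ is even, it is $\Sigma$-observable if and only if $\Omega$ has no flat diameter.
\end{theorem}

By \cite{BLR}, observability holds for $T>D$ and fails for $T<D$, so the picture is complete. Among ellipsoids, the optimal time fails to be attained only for balls of even dimension. For a body of constant width it is attained exactly when $d$ is odd.

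Theorem \ref{t:diam} decides, for convex $\Omega$, the threshold case of the moving multiplier theorem of \cite{AAL}. Let $\varphi:[0,T]\to\R^d$ be continuous and piecewise $C^1$, with finite length $L(\varphi)$, and put
\[
\Sigma_\varphi=\{(x,t)\in\partial\Omega\times(0,T):(x-\varphi(t))\cdot\nu>0\}\,,\qquad c_t=\max_{\overline\Omega}|x-\varphi(t)|\,.
\]
The result of \cite{AAL} requires $T>c_0+L(\varphi)+c_T$.

\begin{corollary}
\label{c:threshold}
Let $\Omega$ be convex and $T=c_0+L(\varphi)+c_T$. The system fails to be $\Sigma_\varphi$-observable if and only if $d$ is even, $T=D$, and $\Omega$ has a flat diameter.
\end{corollary}

\subsection{Variable observation sets}
We now drop convexity. A \emph{ray} is a generalized billiard trajectory $t\mapsto x(t)$ of unit speed \cite{MS}. It is \emph{observed} if $(x(t),t)\in\Sigma$ at some non-diffractive point, that is, a point where the line tangent to the ray does not locally stay in $\overline\Omega$. Otherwise it is \emph{critical}. Sets of rays are measured by the Lebesgue measure of their positions and velocities at time $0$. An \emph{impact} is a transversal reflection.

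\begin{definition}[Contacts]
A \emph{contact} of a ray $\gamma$ is an impact together with a smooth function $f$, defined near it in $\partial\Omega\times\R$, such that $f=0$ and $df\ne0$ at the impact and $\{f>0\}\subset\Sigma$. Evaluating $f$ at the corresponding impact of the rays close to $\gamma$ gives a smooth function $F$ of the ray.
\end{definition}

Whenever we use several contacts together, we require that the ray meet $\partial\Omega$ only transversally between them. An impact with tangential velocity $\xi$ determines the covectors $\lambda(\xi\cdot dx-dt)$, $\lambda\neq0$. Functions of the ray are thus homogeneous functions of degree zero on a cone of $T^*(\partial\Omega\times\R)$, and have Poisson brackets. These do not depend on the impact used, because the billiard map is symplectic.

Let $x_0,\dots,x_k$ be the points of consecutive impacts, and let
\[
\ell(x_0,\dots,x_k)=\sum_{j=1}^k|x_j-x_{j-1}|\,.
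\]
The first and the last impact are \emph{non-conjugate} if the Hessian of $\ell$ with respect to $(x_1,\dots,x_{k-1})\in(\partial\Omega)^{k-1}$ is nondegenerate. For $k=1$ there is no condition.

\begin{definition}[General position]
\label{d:gp}
The set $\Sigma$ is in \emph{general position} if every critical ray has the following properties.
\begin{enumerate}
\item It meets $\partial\Omega$ only transversally for $0\le t\le T$. Each of its $N\geq0$ impacts on $\partial\Sigma$ is a contact near which $\Sigma=\{f_j>0\}$.
\item If $N=2$, the two contacts are non-conjugate.
\item If $N\ge3$, any $N-1$ of the differentials $dF_j$ are linearly independent, and some bracket $\{F_i,F_j\}$ is nonzero, at that ray.
\end{enumerate}
\end{definition}

Suppose that almost every ray is observed, and consider a critical ray with $N=2$. Lemma \ref{l:normal} will show that $\partial\Sigma$ is a graph $t=a(x)$ near the first contact and a graph $t=b(x)$ near the second, and that the ray is a stationary point of the \emph{action}
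\[
\mathcal A(x_0,\dots,x_k)=a(x_0)+\ell(x_0,\dots,x_k)-b(x_k)\,.
\]
The Hessian of $\mathcal A$ has nullity at most $d-1$.

\begin{definition}
\label{d:res}
The ray is \emph{flat} if this nullity equals $d-1$. It is \emph{resonant} if it is flat and the Hessian has an odd number of negative eigenvalues.
\end{definition}

\begin{theorem}[Covering theorem]
\label{t:cover}
Let $\Sigma$ be in general position. The system is essentially $\Sigma$-observable if and only if
\begin{itemize}
\item[(a)] almost every ray is observed, and
\item[(b)] no critical ray is resonant.
\end{itemize}
If in addition no critical ray is flat, or if $\Sigma=\Gamma\times(0,T)$, then {\rm(a)} and {\rm(b)} are equivalent to $\Sigma$-observability.
\end{theorem}

\begin{remark}
In general position and without flat rays, the covering criterion of \cite{AAL} therefore holds in every dimension. Condition (a) is closed under decreasing $T$, since the rays on the boundary at a given time form a null set. Hence it holds at the optimal time. When $d=1$ the action has no variables, which explains why (b) does not appear in \cite{AAL}.
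\end{remark}

Theorem \ref{t:suff} below gives a more flexible sufficient condition, which allows some critical rays to pass through corners of $\Sigma$. It leads to a counterpart of the single exchange studied in \cite{AAL}. The formula for the optimal time is that of a string of length $2$, but its attainment depends on the switching time.

\begin{corollary}[Single exchange]
\label{c:exchange}
Let $\Omega$ be the unit ball, let $J\subset\partial\Omega$ be a closed spherical cap of angular diameter $\vartheta\in(0,1]$, let $0<T_0<\min\{4,T\}$, and let
\[
\Sigma=\big((\partial\Omega\setminus J)\times(0,T_0)\big)\cup\big((\partial\Omega\setminus(-J))\times(T_0,T)\big)\,.
\]
Put $T_*=\min\{T_0+4,6\}$. The system is $\Sigma$-observable for $T>T_*$ and not for $T<T_*$. For $T=T_*$ it is $\Sigma$-observable if and only if $T_0\le2$ or $d$ is odd.
\end{corollary}

The closest earlier results on the critical time use separation of variables in a ball, following Graham and Russell \cite{GR}. The loss of exact controllability of the circular membrane at that time is known; see Jo\'o \cite{Joo} and Avdonin and Ivanov \cite{AI}. In odd dimensions, the trace identities of \cite{FPR} recover a free wave with data in a ball in time equal to the diameter. For a ball with a singular potential the critical case is left open in \cite{Wei}. We know of no earlier criterion for general convex domains.

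Rays along the edge of an interior damping region were analysed by Burq and G\'erard \cite{BG2} for polygons in the two-dimensional torus, without determining the control time. Section \ref{s:many} works at the same second microlocal scale as they do; see also \cite{FK}. For merely measurable interior sets, Niu and Xiang \cite{NX} show that a condition on almost every ray is not sufficient.

\medskip
\noindent\textbf{Overview.}
Section \ref{s:prelim} collects the tools from geometric optics. Section \ref{s:two} treats rays with two contacts. There the operator carrying the wave from one contact to the other stops oscillating when it is restricted to the two unobserved sides. It becomes a Gaussian kernel between two Laplace transforms, and its norm can be estimated sharply. Section \ref{s:many} treats three or more contacts by an uncertainty principle. The theorems are proved in Section \ref{s:proofs} and the corollaries in Section \ref{s:appl}.

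By the HUM method \cite{Lions}, $\Sigma$-observability is equivalent to the possibility of driving every state in $L^2(\Omega)\times H^{-1}(\Omega)$ to rest at time $T$ with a Dirichlet control in $L^2(\Sigma)$. Our positive and negative results can all be read in this way.

\section{Preliminary results}
\label{s:prelim}
Put $m=d-1$, $Y=\partial\Omega\times\R$ and $\Lambda=i\partial_t$, so that $\Lambda e^{-i\lambda t}=\lambda e^{-i\lambda t}$. Solutions are complex valued. By hidden regularity \cite{Lions}, the integral of $|\partial_\nu u|^2$ over $\partial\Omega\times(t,t+1)$ is at most $CE_0$.

A \emph{null sequence} is a sequence of solutions $u_n$ whose data tend weakly to zero in the energy space. We write $g_n=\partial_\nu u_n$ and pass to subsequences without notice. Then $g_n$ has a defect measure $\mu$ on $S^*Y$ \cite{Ge}: for a pseudodifferential operator $B$ of order zero, with compactly supported kernel and principal symbol $\omega$,
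\[
\|Bg_n\|^2\to\int|\omega|^2\,d\mu\,.
\]
An impact is \emph{charged} if one of its two covector directions lies in $\supp\mu$. Near these directions $|\lambda|$ is comparable to the length of the covector.

We use the following form of the propagation theorem; see \cite{MS,BLR,BG1} and \cite[Section 4]{LLTT}.

\begin{proposition}
\label{p:BLR}
The critical rays form a compact set. If a null sequence has $E_0=1$ and $g_n\to0$ in $L^2_{\rm loc}(\Sigma)$, there is a critical ray all of whose impacts are charged.
\end{proposition}

Indeed, the ray flow is continuous on a compact space and being observed is an open condition. The defect measure of the energy is nonzero, and its support is a union of generalized bicharacteristics. This support contains no non-diffractive point over $\Sigma$, and no impact near which $g_n\to0$ microlocally.

Next let $\rho,\rho'$ be two impacts of a ray, joined by $k$ chords along which it meets $\partial\Omega$ only transversally. Take local coordinates $(x,t)$ and $(y,s)$ near them, with $x,y\in\R^m$ centred at the points of impact, and use Lebesgue measure in these coordinates.

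If $\rho,\rho'$ are non-conjugate, let $L(x,y)$ be the stationary value of $\ell$ with respect to the intermediate points, and let $\iota$ be the Morse index in those points ($\iota=0$ if $k=1$). The Hessian of $\ell$ is block tridiagonal, and its off-diagonal blocks are invertible by transversality. Hence $L_{xy}$ is invertible. Nearby rays are parametrized by $(x,y,t)$; they arrive at time $s=t+L(x,y)$, and their tangential momenta at the two ends are $-L_x$ and $L_y$. For $\beta\in\R$ and a real $A\in C_c^\infty$ supported near the origin, let $V_\beta$ be the operator with kernel
\begin{equation}
\label{kernel}
\frac{A(x,y)}{2\pi}\int_\R e^{-i\lambda(s-t-L(x,y))}\,e^{-i\beta\sgn\lambda}\Big(\frac{|\lambda|}{2\pi}\Big)^{m/2}d\lambda\,.
\end{equation}
It is an $L^2$-bounded Fourier integral operator, and $V_\beta^*V_\beta$ has principal symbol $A^2/|\det L_{xy}|$ \cite[Chapter XXV]{Ho}.

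\begin{proposition}[Geometric optics]
\label{p:GO}
\ \\
$i)$ There is a Fourier integral operator $V$ of order zero, elliptic at $\rho$ and associated with the $k$-th iterate of the billiard map, such that $g_n-Vg_n\to0$ in $L^2$ microlocally near $\rho'$, for every null sequence.\\
$ii)$ If $\rho,\rho'$ are non-conjugate, one can take $V=(-1)^kV_{\beta_0}$, where
\[
A(0,0)>0\,,\qquad \beta_0=\frac\pi4(m+2\iota)\,.
\]
$iii)$ Let $\gamma$ meet $\partial\Omega$ only transversally for $0\le t\le T$. There is a null sequence with energies bounded below whose measure $\mu$, over $\partial\Omega\times[0,T]$, is carried by the impacts of $\gamma$. Near one chosen impact, $g_n$ may be prescribed up to $o(1)$ in $L^2$ to be any weakly null sequence of unit vectors, with fixed compact support, whose defect measure is carried by that impact.
\end{proposition}

\begin{proof}
Parts $i)$ and $iii)$ are the classical parametrix for transversal reflections \cite[Chapter IX]{Ta}; its remainders are compact on the energy space. We recall the computation behind $ii)$ (compare \cite{HZ}), because the value of $\beta_0$ is essential.

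The extension $\tilde u$ of $u$ by zero satisfies $(\partial_t^2-\Delta)\tilde u=g\,dS$, with $g=\partial_\nu u$. Let $E$ be the forward fundamental solution and $\chi$ a cutoff with small support, equal to $1$ near the first impact. The difference $\tilde u-E*(\chi g\,dS)$ solves the free equation along the first chord and along a short backward extension of it outside $\Omega$, at the end of which it vanishes. It is therefore microlocally smooth along the chord.

At the next impact, Dirichlet reflection doubles the normal derivative of the incident wave, up to lower order terms. For $\lambda\to+\infty$ and $r=|z|>0$, the outgoing Helmholtz kernel $\int e^{i\lambda t}E(z,t)\,dt$ has leading term
\[
\frac{i}{2\lambda}\Big(\frac{\lambda}{2\pi r}\Big)^{m/2}e^{-i\pi m/4}e^{i\lambda r}\,.
\]
Thus each chord contributes $-(\lambda/2\pi)^{m/2}e^{-i\pi m/4}e^{i\lambda r}$ times a positive function. Stationary phase in the intermediate points contributes
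\[
(2\pi/\lambda)^{(k-1)m/2}\,e^{i\pi((k-1)m-2\iota)/4}
\]
times a positive function. This gives \eqref{kernel} for $\lambda>0$, and the case $\lambda<0$ follows because $E$ is real. Terms of lower order are compact.
\end{proof}

We shall have to exclude two kinds of sequences. The second kind is needed for uniqueness. The usual argument derives the smoothness of invisible solutions from the fact that every ray is observed, and this is not available here.

\begin{definition}
A null sequence with $E_0=1$ is \emph{of the first kind} if $g_n\to0$ in $L^2(\Sigma)$. It is \emph{of the second kind, with step $\eta>0$}, if
\[
u_n=c_n|M_n|(\Lambda)u\,,\qquad M_n(\lambda)=(1-i\lambda)^{\sigma+\eta}(1-i\lambda/n)^{-\eta}\,,
\]
where $\sigma\geq0$, $c_n\to0$, and $u$ is a finite energy solution whose trace $g=\partial_\nu u$ vanishes on $\Sigma$.
\end{definition}

The symbols $M_n$ and $|M_n|$ are bounded in $S^{\sigma+\eta}(\R)$. Their convolution kernels are therefore smooth and rapidly decreasing away from the origin, uniformly in $n$. So $g_n\to0$ in $L^2_{\rm loc}(\Sigma)$ for both kinds, and Proposition \ref{p:BLR} applies.

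\begin{lemma}
\label{l:reduce}
The system is essentially $\Sigma$-observable if and only if there is no sequence of the first kind. In that case it is $\Sigma$-observable under either of the following conditions:\\
$i)$ for some $\eta>0$ there is no sequence of the second kind with step $\eta$;\\
$ii)$ $\Sigma\supset\Gamma\times(0,T)$ with $\Gamma$ open and $T\geq2\sup_\Omega d_\Gamma$, where $d_\Gamma$ is the distance to $\Gamma$ inside $\overline\Omega$.
\end{lemma}

\begin{proof}
A bounded operator between Hilbert spaces is bounded below on a closed subspace of finite codimension if and only if it sends no weakly null sequence of unit vectors to a sequence tending to zero. It then has closed range and a finite-dimensional kernel $\mathcal N$. It remains to show that $\mathcal N=\{0\}$ for the map $(u_0,u_1)\mapsto\partial_\nu u|_\Sigma$.

$i)$ Let $u\in\mathcal N$. Suppose that $\langle\Lambda\rangle^\sigma u$ has finite energy and $\langle\Lambda\rangle^{\sigma+\eta}u$ does not. By monotone convergence in the eigenfunction expansion, the energy of $|M_n|(\Lambda)u$ tends to infinity. Normalizing gives a sequence of the second kind, which is excluded. By induction $u_t$ has finite energy, so $\partial_t$ acts on $\mathcal N$. An eigenvector would be $e^{-i\lambda t}e(x)$, with $e$ a Dirichlet eigenfunction whose normal derivative vanishes on an open set. Holmgren's theorem excludes this.

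$ii)$ By the Holmgren--John theorem (see \cite{Lions,LL}), every $u\in\mathcal N$ vanishes where $d_\Gamma(x)<T/2-|t-T/2|$. Its data at time $T/2$ are thus supported in $\{d_\Gamma=T/2\}$. This is a null set, since $|\nabla d_\Gamma|=1$ almost everywhere.
\end{proof}

\section{Rays with two contacts}
\label{s:two}
We say that a critical ray $\gamma$ is \emph{of type A} if it has two non-conjugate contacts $\rho_1,\rho_2$, in chronological order, such that
\begin{equation}
\label{typeA}
\max\{F_1,F_2\}\geq0\qquad\text{near }\gamma\,.
\end{equation}
In this section $\gamma$ is such a ray, and Definition \ref{d:res} refers to these two contacts.

\begin{lemma}
\label{l:normal}
Without changing the sets $\{f_j>0\}$ near the contacts, we may take
\[
f_1=\varepsilon(t-a(x))\,,\qquad f_2=\varepsilon(b(y)-s)\,,\qquad\varepsilon\in\{1,-1\}\,.
\]
The function $\delta(x,y)=\varepsilon(b(y)-a(x)-L(x,y))$ is nonnegative and vanishes at the origin. There $P=\delta_{xx}$ and $Q=\delta_{yy}$ are positive definite, and
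\[
\theta:=\Big(\frac{(\det L_{xy})^2}{\det P\det Q}\Big)^{1/4}\leq1\,,
\]
with equality if and only if $\gamma$ is flat. For a flat ray the Morse index of $\mathcal A$ is $\iota+m$ if $\varepsilon=1$, and $\iota$ if $\varepsilon=-1$.
\end{lemma}

\begin{proof}
We have $F_1=f_1(x,t)$ and $F_2=f_2(y,t+L(x,y))$. Their differentials are nonzero, so \eqref{typeA} forces $dF_2=-c\,dF_1$ at $\gamma$, with $c>0$. The $y$-component of this identity is $\partial_yf_2+\partial_sf_2\,L_y=0$. As $df_2\neq0$, we get $\partial_sf_2\ne0$. The $t$-component shows that $\partial_tf_1$ is nonzero and of the opposite sign. This gives the stated form of $f_1,f_2$. Now $F_1+F_2=\delta$, and choosing $t$ so that $F_1=F_2$ shows that $\delta\geq0$.

The Hessian $\delta''$ at the origin is positive semidefinite, and its block $S=\delta_{xy}=-\varepsilon L_{xy}$ is invertible. Hence $P,Q>0$, and the singular values of $P^{-1/2}SQ^{-1/2}$ lie in $(0,1]$. Their product is $\theta^2$, and the number of those equal to $1$ is the nullity of $\delta''$. Finally, the Hessian of $\mathcal A$ is congruent to the direct sum of $-\varepsilon\delta''$ and the Hessian of $\ell$ in the intermediate points. The remaining assertions follow.
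\end{proof}

We replace $t,s$ by the variables $p=-f_1$, $q=-f_2$, which preserves Lebesgue measure. The sides $\{p<0\}$ and $\{q<0\}$ are observed, and
\begin{equation}
\label{oneside}
s-t-L(x,y)=\varepsilon\big(p+q+\delta(x,y)\big)\,.
\end{equation}
Let $\Pi_r$ and $\Pi_r'$ be multiplication by the indicators of $\{p>0,\ |x|<r\}$ and $\{q>0,\ |y|<r\}$. Put
\[
\kappa=\frac{A(0,0)}{|\det L_{xy}(0,0)|^{1/2}}\,,\qquad c_\beta=\cos\Big(\beta+\frac{\varepsilon\pi(m+2)}4\Big)\,.
\]
Then $c_{\beta_0}$ equals $\cos\frac\pi2(\iota+m+1)$ if $\varepsilon=1$, and $\cos\frac\pi2(\iota-1)$ if $\varepsilon=-1$. By Lemma \ref{l:normal},
\begin{equation}
\label{dichotomy}
|c_{\beta_0}|\,\theta\leq1\,,\quad\text{with equality if and only if $\gamma$ is resonant.}
\end{equation}

\begin{lemma}
\label{l:norm}
For $p,q>0$ the kernel of $V_\beta$ is
\begin{equation}
\label{laplace}
\frac{c_\beta}{\pi}\,A(x,y)\int_0^\infty\Big(\frac\lambda{2\pi}\Big)^{m/2}e^{-\lambda(p+q+\delta(x,y))}\,d\lambda\,.
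\end{equation}
Moreover, $\limsup_{r\to0}\|\Pi_r'V_\beta\Pi_r\|\leq|c_\beta|\,\kappa\,\theta$.
\end{lemma}

\begin{proof}
For $z>0$, rotation of the contour gives the identity of oscillatory integrals
\[
\int_0^\infty e^{-i\varepsilon\lambda z}\lambda^{m/2}\,d\lambda=e^{-i\varepsilon\pi(m+2)/4}\int_0^\infty e^{-\lambda z}\lambda^{m/2}\,d\lambda\,.
\]
The part $\lambda<0$ of \eqref{kernel} is the complex conjugate of the part $\lambda>0$. With \eqref{oneside}, this proves \eqref{laplace}.

Let $G_\lambda$ be the operator on $L^2(\{|x|<r\})$ with kernel $A\,(\lambda/2\pi)^{m/2}e^{-\lambda\delta}$. Below, $o(1)$ refers to $r\to0$ and is uniform in $\lambda$. If $y_*$ minimizes $\delta(x,\cdot)$ on $\{|y|\le r\}$, then convexity and $\delta\geq0$ give
\[
\delta(x,y)\geq\tfrac12(1-o(1))\,Q(y-y_*)\cdot(y-y_*)\,.
\]
The integral of the kernel in $y$ is therefore at most $(1+o(1))A(0,0)(\det Q)^{-1/2}$. The same holds in $x$, with $P$ in place of $Q$. Schur's test yields
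\[
\|G_\lambda\|\le(1+o(1))\,\kappa\theta\,.
\]
Let $\mathcal L$ be the Laplace transform in $p$ or $q$. By Hilbert's inequality its norm on $L^2(0,\infty)$ is $\sqrt\pi$. By \eqref{laplace}, for test functions $v,w$ in the ranges of $\Pi_r,\Pi_r'$,
\[
\langle V_\beta v,w\rangle=\frac{c_\beta}\pi\int_0^\infty\langle G_\lambda\mathcal Lv(\lambda),\mathcal Lw(\lambda)\rangle\,d\lambda\,.
\]
The Cauchy--Schwarz inequality concludes the proof.
\end{proof}

A pseudodifferential cutoff need not preserve vanishing on a half-space. The next lemma covers the case we need.

\begin{lemma}
\label{l:cutoff}
Let $v_n$ be weakly null in $L^2(\R^m_x\times\R_p)$, with fixed compact support, and let $\one_{p<0}v_n\to0$. Let $B$ be a pseudodifferential operator of order zero, with compactly supported kernel and even principal symbol $\omega$. If the defect measure of $Bv_n$ is carried by the directions $\pm dp$, then $\one_{p<0}Bv_n\to0$.
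\end{lemma}

\begin{proof}
For $K>0$ put
\[
B_K=\omega(x,p;dp)\,\partial_p(\partial_p+K|D_x|)^{-1}\,.
\]
This bounded operator preserves support in $\{p\geq0\}$, so $\one_{p<0}B_Kv_n\to0$. The Fourier multiplier has a continuous symbol, homogeneous of degree zero and of modulus at most $1$. That symbol equals $1$ at $\pm dp$, and tends to $0$ in all other directions as $K\to\infty$. If $\mu_v$ is the defect measure of $v_n$, dominated convergence gives
\[
\lim_{K\to\infty}\lim_{n\to\infty}\|(B-B_K)v_n\|^2=\int_{\{\zeta\neq\pm dp\}}|\omega|^2\,d\mu_v=0\,.\qedhere
\]
\end{proof}

\begin{proposition}
\label{p:A}
If $\gamma$ is not resonant, no sequence of the first kind charges $\rho_1$. If $\pi\eta<1-\theta$, no sequence of the second kind with step $\eta$ charges $\rho_1$.
\end{proposition}

\begin{proof}
Suppose that $\rho_1$ is charged.

\textbf{Step 1.} For a sequence of the first kind set $\Theta_n=1$ and $\sigma=\eta=0$. For one of the second kind set $\Theta_n=M_n/|M_n|$. In both cases define
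\[
g_n^1=\Theta_n^{-\varepsilon}(\Lambda)g_n\,,\qquad g_n^2=\Theta_n^{\varepsilon}(\Lambda)g_n\,.
\]
These are traces of null sequences. The $\Theta_n$ are unimodular and bounded in $S^0$, so their commutators with microlocal cutoffs near an impact are uniformly of order $-1$. Hence $g_n^1,g_n^2$ have defect measure $\mu$ near the impacts. We claim that, in $L^2$ near the respective contacts,
\begin{equation}
\label{halfspaces}
\one_{p<0}\,g_n^1\to0\,,\qquad\one_{q<0}\,g_n^2\to0\,.
\end{equation}
For the first kind this is clear. For the second, let $\varepsilon=1$; the other case is symmetric. Then $g_n^2=c_nM_n(\Lambda)g$, and
\[
M_n(\Lambda)=(1+\partial_t)^{\sigma+\eta}(1+\partial_t/n)^{-\eta}
\]
has its convolution kernel supported in $[0,\infty)$. Near the second contact $g=0$ for $s<b(y)$. On that side, in a smaller neighbourhood, only values of $g$ at a fixed positive distance in the past contribute to $M_n(\Lambda)g$. It is therefore bounded in $L^2$ there, and $c_n\to0$ gives the claim. At the first contact we use $\overline{M_n}$, whose kernel is supported in $(-\infty,0]$.

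Since $\arg M_n=-\sigma\arctan\lambda-\eta(\arctan\lambda-\arctan(\lambda/n))$, we also have
\begin{equation}
\label{phase}
\big|\Theta_n^{2\varepsilon}(\lambda)-e^{-i\varepsilon\pi\sigma\sgn\lambda}\big|\leq\pi\eta+\frac{C}{1+|\lambda|}\,.
\end{equation}

\textbf{Step 2.} The measure $\mu$ vanishes over $\Sigma$, and its support is invariant under the billiard map by Proposition \ref{p:GO}. So the rays near $\gamma$ in its support satisfy $F_1,F_2\leq0$. As $F_1+F_2=\delta\ge0$, they satisfy $\delta=0$, and hence $d\delta=0$. This says that $-L_x=\nabla a$ and $L_y=\nabla b$. Thus $\mu$ is carried by the directions $\pm dp$ near $\rho_1$, and by $\pm dq$ near $\rho_2$.

Let $B$ be elliptic at $\rho_1$, with even principal symbol, and let $B'$ have the symbol transported to $\rho_2$. We take their microsupports and kernels within distance $r$ of the contacts. Put $v_n=Bg_n^1$ and $w_n=B'g_n^2$. Then $\lim\|v_n\|>0$. By \eqref{halfspaces} and Lemma \ref{l:cutoff},
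\begin{equation}
\label{sides}
v_n=\Pi_rv_n+o(1)\,,\qquad w_n=\Pi_r'w_n+o(1)\,.
\end{equation}

\textbf{Step 3.} Proposition \ref{p:GO} and Egorov's theorem give
\[
w_n=(-1)^k\Theta_n^{2\varepsilon}(\Lambda)V_{\beta_0}v_n+o(1)\,.
\]
In view of the symbol of $V_{\beta_0}^*V_{\beta_0}$, the ratio $\lim\|w_n\|/\lim\|v_n\|$ tends to $\kappa$ as $r\to0$. On the other hand, let $\beta=\beta_0+\varepsilon\pi\sigma$. The last term of \eqref{phase} acts compactly on our sequence, so \eqref{phase} and \eqref{sides} give
\[
\lim\|w_n\|\leq\|\Pi_r'V_\beta\Pi_r\|\,\lim\|v_n\|+\pi\eta\,\lim\|w_n\|\,.
\]
Letting $r\to0$ and using Lemma \ref{l:norm}, we find $1\leq|c_\beta|\theta+\pi\eta$. For the first kind this means that $\gamma$ is resonant, by \eqref{dichotomy}. For the second it implies $\pi\eta\geq1-\theta$.
\end{proof}

We now show that a resonant ray does carry unobserved waves.

\begin{proposition}
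\label{p:res}
Let $\gamma$ be resonant and meet $\partial\Omega$ only transversally for $0\le t\le T$. Suppose that $\rho_1,\rho_2$ are its only impacts in $\overline\Sigma$, and that $\Sigma=\{f_j>0\}$ near them. Then there is a sequence of the first kind.
\end{proposition}

\begin{proof}
Since $\gamma$ is flat, the quadratic part of $\delta$ is
\[
\delta_0(x,y)=\tfrac12Q(y-Hx)\cdot(y-Hx)\,,\qquad H=-Q^{-1}S^{\top}\,,
\]
and $A(0,0)=\kappa\,(\det Q)^{1/2}|\det H|^{1/2}$. Take nonnegative functions $\phi\in C_c^\infty(\R^m)$ and $\psi\in C_c^\infty(0,\infty)$ of unit $L^2$ norm, and put $\phi_R=R^{-m/2}\phi(\cdot/R)$. Consider the unit vectors
\[
v(x,p)=\phi_{rR}(x)\,r^{-1}\psi(p/r^2)\,,\qquad w(y,q)=|\det H|^{-1/2}v(H^{-1}y,q)\,.
\]
In \eqref{laplace} rescale $x,y$ by $r$, $p,q$ by $r^2$ and $\lambda$ by $r^{-2}$. Since $c_{\beta_0}=\pm1$, dominated convergence shows that, as $r\to0$, the quantity $c_{\beta_0}\langle V_{\beta_0}v,w\rangle$ tends to
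\[
\frac\kappa\pi\int_0^\infty|\mathcal L\psi(\lambda)|^2\iint(\det Q)^{1/2}\Big(\frac\lambda{2\pi}\Big)^{m/2}e^{-\lambda\delta_0}\phi_R(x)\phi_R(H^{-1}y)\,dx\,dy\,d\lambda\,.
\]
The double integral is at most $1$ and tends to $1$ as $R\to\infty$, because the Gaussian in $y-Hx$ has mass one. The whole expression then tends to $\kappa\|\mathcal L\psi\|^2/\pi$. This is as close to $\kappa$ as we wish, since the constant in Hilbert's inequality is sharp.

Choosing first $\psi_n$, then $R_n$, then $r_n$, we obtain unit vectors $v_n,w_n$, supported in $\{p>0\}$ and $\{q>0\}$, with $c_{\beta_0}\langle V_{\beta_0}v_n,w_n\rangle\to\kappa$. We take $r_n$ so small that the support of $v_n$ shrinks to the first contact and its Fourier transform concentrates in the directions $\pm dp$. This is possible because its frequencies scale like $r^{-1}$ in $x$ and like $r^{-2}$ in $p$. The defect measure of $v_n$ is then carried by $\rho_1$, and so $\|V_{\beta_0}v_n\|\to\kappa$. It follows that
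\[
V_{\beta_0}v_n=c_{\beta_0}\kappa\,w_n+o(1)\,.
\]
By Proposition \ref{p:GO} there is a null sequence, with energies bounded below, whose traces are $v_n+o(1)$ near the first contact, $\pm\kappa w_n+o(1)$ near the second, and $o(1)$ on the rest of $\overline\Sigma$. Both $v_n$ and $w_n$ vanish on $\Sigma$. It remains to normalize the energy.
\end{proof}

\section{Rays with three or more contacts}
\label{s:many}
A critical ray $\gamma$ is \emph{of type B} if it has contacts $\rho_1,\dots,\rho_N$, in any order, such that for some $c>0$
\begin{equation}
\label{typeB}
\max_jF_j\geq c\max_j|F_j|\quad\text{near }\gamma\,,\qquad\{F_1,F_2\}(\gamma)\neq0\,.
\end{equation}
The first condition confines an unobserved wave of frequency $1/h$ to the region $|F_j|\lesssim\sqrt h$. At this scale $F_1$ and $F_2$ behave like position and momentum, which cannot both be supported in half-lines.

\begin{proposition}
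\label{p:B}
No sequence of the first or second kind charges the contacts of a ray of type B.
\end{proposition}

We use the semiclassical calculus \cite{Zw} and the following estimate. If $X,X'$ are bounded self-adjoint operators, $W$ is bounded, and $\chi'\in C_c^\infty(\R)$, then
\begin{equation}
\label{comm}
\|\chi(X)W-W\chi(X')\|\leq C_\chi\|XW-WX'\|\,.
\end{equation}
To see this, write $\chi(z)=\chi(0)+\frac1{2\pi}\int\widehat{\chi'}(\tau)\frac{e^{i\tau z}-1}{i\tau}\,d\tau$ and apply Duhamel's formula to $e^{i\tau X}W-We^{i\tau X'}$.

\begin{proof}[Proof of Proposition \ref{p:B}]
By Proposition \ref{p:GO} it suffices to consider the earliest contact $\rho$. Suppose that it is charged, and regard the $F_j$ as functions near its covectors. Let $B$ be elliptic at $\rho$, with microsupport so small that both conditions in \eqref{typeB} hold near it. Let $V_j$ be the operator of Proposition \ref{p:GO} from $\rho$ to $\rho_j$, or the identity if $\rho_j=\rho$. We extend the $f_j$ to compactly supported smooth functions in their charts.

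\textbf{Step 1: selection of one frequency.} Take a real $\phi\in C_c^\infty(\R\setminus\{0\})$ with $\sum_h\phi(h\lambda)^2=1$ for large $|\lambda|$, where $h$ runs over the negative powers of $2$. Put $\psi_{n,h}=\phi(h\Lambda)Bg_n$. The billiard map preserves $\lambda$, so Egorov's theorem and Proposition \ref{p:GO} give
\[
V_j\psi_{n,h}=\phi(h\Lambda)(B_jg_n+r_{j,n})+O(h)\,,\qquad\|r_{j,n}\|\to0\,,
\]
where $B_j$ is pseudodifferential and microsupported near $\rho_j$.

The kernel of $\phi(h\Lambda)B_j$ is $O(h^\infty)$, with rapid decay, at distance $\gtrsim h^{3/4}$ from the diagonal. So is that of $\phi(h\Lambda)B_j|M_n|(\Lambda)$, uniformly in $n$. For a sequence of the first kind we absorb $B_j(\one_\Sigma g_n)$ in $r_{j,n}$. For one of the second kind we use that $g=0$ on $\Sigma$. In both cases
\[
\|\one_{f_j>h^{3/4}}V_j\psi_{n,h}\|\leq\|\phi(h\Lambda)r_{j,n}\|+Ch\,.
\]
Consequently, for every $h_0>0$,
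\[
\limsup_n\sum_{h\leq h_0}\Big(h^2+\sum_j\|\one_{f_j>h^{3/4}}V_j\psi_{n,h}\|^2\Big)\leq Ch_0^2\,.
\]
By weak convergence, $\sum_{h\le h_0}\|\psi_{n,h}\|^2$ tends to $\lim\|Bg_n\|^2>0$. We can therefore choose $h=h_n\to0$ so that $h=o(\|\psi_{n,h}\|)$, and so that the unit vectors $\psi_n=\psi_{n,h}/\|\psi_{n,h}\|$ satisfy
\[
\one_{f_j>h^{3/4}}V_j\psi_n\to0\,,\qquad j=1,\dots,N\,.
\]
They are semiclassically microlocalized, up to $O(h^\infty)$, in a compact set $K$ near which \eqref{typeB} holds.

Modify the $F_j$ away from $K$ so that they are real, smooth and compactly supported. Let $X_j=h^{-1/2}F_j^w$, where $F_j^w$ is the semiclassical Weyl quantization. Let $W_j$ be an inverse of $V_j$ microlocalized near $K$. Then
\[
\psi_n=W_jV_j\psi_n+o(1)\,,\qquad F_j^wW_j-W_jf_j=O(h)\,.
\]
Applying \eqref{comm} with $X=X_j$ and $X'=h^{-1/2}f_j$, we obtain
\begin{equation}
\label{negative}
\one_{(\epsilon,\infty)}(X_j)\psi_n\to0\qquad\text{for all }\epsilon>0\text{ and all }j\,.
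\end{equation}

By \eqref{comm}, this property passes to $\omega^w\psi_n$ for every fixed $\omega\in C_c^\infty$. Let $z_0\in K$ lie in the support of a semiclassical measure of $\psi_n$. Shrinking the support of $\omega$ to $z_0$, normalizing, and taking a diagonal sequence, we may assume that \eqref{negative} holds and that this measure is the unit mass at $z_0$.

\textbf{Step 2: tightness.} Let $\mathcal T$ be the Gaussian FBI transform. It is an isometry into $L^2$ of phase space, and $\mathcal T^*G\mathcal T=G^w+O(h)$ for $G\in C_c^\infty$. Hence $\|\mathcal TF_j^w-F_j\mathcal T\|\le C\sqrt h$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. By \eqref{comm} and \eqref{negative},
\[
\limsup_n\Big\|\chi\Big(\frac{F_j}{R\sqrt h}\Big)\mathcal T\psi_n\Big\|\leq\frac CR\,,\qquad R\geq1\,.
\]
In a neighbourhood of $z_0$, condition \eqref{typeB} gives, for each $i$,
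\[
\chi\Big(\frac{-cF_i}{2R\sqrt h}\Big)\leq\sum_j\chi\Big(\frac{F_j}{R\sqrt h}\Big)\,.
\]
Outside this neighbourhood $\mathcal T\psi_n\to0$. A second use of \eqref{comm} yields
\begin{equation}
\label{tight}
\limsup_n\|\one_{(-\infty,-2R/c)}(X_i)\psi_n\|\leq\frac CR\,.
\end{equation}

\textbf{Step 3: the uncertainty principle.} The operator $\Xi=i[X_1,X_2]$ is semiclassical, with principal symbol $\{F_1,F_2\}$ up to sign. Thus $[X_j,\Xi]=O(\sqrt h)$, and $(\Xi-c_*)\psi_n\to0$ for some real $c_*\ne0$. For fixed real $\tau_1$,
\[
e^{i\tau_1X_1}X_2e^{-i\tau_1X_1}=X_2+\tau_1\Xi+O(\sqrt h)\,.
\]
Exponentiating, we get for real $\tau_1,\tau_2$
\begin{equation}
\label{weyl}
e^{i\tau_1X_1}e^{i\tau_2X_2}\psi_n=e^{ic_*\tau_1\tau_2}e^{i\tau_2X_2}e^{i\tau_1X_1}\psi_n+o(1)\,.
\end{equation}
Let $Z_j=\min\{X_j,0\}$. For $\operatorname{Im}\tau_1,\operatorname{Im}\tau_2\leq0$ define
\[
\Phi_n=\langle e^{i\tau_1Z_1}e^{i\tau_2Z_2}\psi_n,\psi_n\rangle\,,\qquad\Psi_n=\langle e^{i\tau_2Z_2}e^{i\tau_1Z_1}\psi_n,\psi_n\rangle\,.
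\]
These functions are bounded by $1$ and holomorphic in the interior. In each of them, each exponential or its adjoint acts directly on $\psi_n$. So they are equicontinuous up to the boundary by \eqref{tight}, and for real arguments $Z_j$ may be replaced by $X_j$ with error $o(1)$ by \eqref{negative}.

Let $\Phi,\Psi$ be locally uniform limits. Then $\Phi(0,0)=1$, and \eqref{weyl} gives $\Phi=e^{ic_*\tau_1\tau_2}\Psi$ for real arguments. By uniqueness this persists for $\operatorname{Im}\tau_2<0$. Hence
\[
|\Phi(\tau_1,-i\epsilon)|\leq\min\{1,e^{c_*\epsilon\tau_1}\}\,,\qquad\tau_1\in\R\,,\ \epsilon>0\,,
\]
and $\int_\R(1+\tau_1^2)^{-1}\log|\Phi(\tau_1,-i\epsilon)|\,d\tau_1=-\infty$. A bounded holomorphic function in a half-plane with this property is zero \cite{Ko}. So $\Phi(0,-i\epsilon)=0$ for all $\epsilon>0$, which contradicts $\Phi(0,0)=1$.
\end{proof}

\section{Proof of the main theorems}
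\label{s:proofs}
The following result does not assume general position. For each ray we are free to use only some of its impacts on $\partial\Sigma$.

\begin{theorem}
\label{t:suff}
Suppose that each critical ray is either of type B, or of type A and not resonant. Then the system is essentially $\Sigma$-observable. If each critical ray is either of type B, or of type A and not flat, then it is $\Sigma$-observable.
\end{theorem}

\begin{proof}
Propositions \ref{p:BLR}, \ref{p:A} and \ref{p:B} exclude sequences of the first kind. Lemma \ref{l:reduce} gives the first assertion.

A critical ray close to a ray of type A or B has $F_j\le0$ for all the chosen contacts. Hence $F_j=0$ for all $j$, by $F_1+F_2=\delta\geq0$ or by \eqref{typeB}. It is therefore of the same type, and for type A the number $\theta$ varies continuously. Under the second hypothesis, compactness thus gives $\theta_*<1$ such that each critical ray is of type B, or of type A with $\theta\le\theta_*$. For $\pi\eta<1-\theta_*$ the same three propositions exclude sequences of the second kind with step $\eta$, and Lemma \ref{l:reduce} $i)$ applies.
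\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cover}]
Near a critical ray, the critical rays are exactly those with $F_j\leq0$ for all $j$, and the sets $\{F_j=0\}$ are hypersurfaces. If (a) fails, there is thus a critical ray with no impact in $\overline\Sigma$. Proposition \ref{p:GO} $iii)$ then provides a sequence of the first kind.

Assume (a), and let $\gamma$ be critical. The open set where all $F_j<0$ must be empty near $\gamma$. This excludes $N=0$ and $N=1$. If $N=2$, it says that $\gamma$ is of type A.

If $N\geq3$, complete $F'=(F_1,\dots,F_{N-1})$ to coordinates $(F',z)$ centred at $\gamma$. By continuity $F_N\geq0$ wherever $F_1,\dots,F_{N-1}\le0$. Write
\[
F_N(F',z)=F_N(0,z)-\sum_{j<N}\alpha_j(F',z)\,F_j
\]
with smooth $\alpha_j$. Then $\alpha_j(\gamma)\geq0$, and $F_N(0,z)$ has the minimum value $0$ at $z=0$. So $dF_N=-\sum_{j<N}\alpha_j\,dF_j$ at $\gamma$. Since any $N-1$ differentials are independent, every $\alpha_j(\gamma)$ is positive. Near $\gamma$ we thus have $F_N+\sum_{j<N}\alpha_jF_j\geq0$, with coefficients bounded above and away from zero. This implies the inequality in \eqref{typeB}, so $\gamma$ is of type B.

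Now Proposition \ref{p:res} shows that (b) is necessary, and Theorem \ref{t:suff} that it is sufficient. The latter also gives $\Sigma$-observability when no critical ray is flat.

Finally let $\Sigma=\Gamma\times(0,T)$. If $d_\Gamma(x)>T/2$, every ray close to $x$ at time $T/2$ is critical (compare \cite{LL}). So (a) implies $T\ge2\sup d_\Gamma$, and Lemma \ref{l:reduce} $ii)$ applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:diam}]
The boundary of our convex domain contains no segment, so all its points are non-diffractive. The critical rays are therefore those which run along a diameter during $[0,D]$. They form a null set. Each has two contacts, with $k=1$, so $\Sigma$ is in general position. The action is the length of the chord minus $D$.

Use the same orthonormal coordinates on the two tangent spaces, and let $K_0,K_1$ be the second fundamental forms at the two ends. Then
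\begin{equation}
\label{chord}
\mathcal A=-\frac12\Big(K_0x\cdot x+K_1y\cdot y-\frac{|x-y|^2}D\Big)+O(|x|^3+|y|^3)\,.
\end{equation}
The Hessian is negative semidefinite; in particular $K_0,K_1\geq I/D$. A vector $(x,y)$ is in its kernel if and only if $\xi=(x-y)/D$ satisfies $K_0x=\xi$ and $K_1y=-\xi$. The kernel is thus isomorphic to that of $K_0^{-1}+K_1^{-1}-DI$.

Hence the ray is flat exactly when \eqref{flatdiam} holds. Its Morse index is then $2m-m=d-1$, which is odd exactly when $d$ is even. We conclude by Theorem \ref{t:cover}.
\end{proof}

\section{Applications and future directions}
\label{s:appl}
\begin{proof}[Proof of Corollary \ref{c:threshold}]
The triangle inequality gives $T\geq D$. In the exceptional case observability fails even on the whole boundary, by Theorem \ref{t:diam}. Suppose that we are not in that case. If no ray is critical, Theorem \ref{t:suff} applies.

Otherwise let $x(t)$ be critical and $v=x'$. Then $dv=-\nu\,d\varpi$, where $\varpi$ is a nonnegative measure carried by the times at which $x(t)\in\partial\Omega$. Put $z=x-\varphi$. Since the ray is critical, on $(0,T)$ we have
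\[
d(z\cdot v)=(1-\varphi'\cdot v)\,dt-(z\cdot\nu)\,d\varpi\geq(1-|\varphi'|)\,dt\,.
\]
The increment of $z\cdot v$ is at most $c_0+c_T=T-L(\varphi)$, so equality holds throughout. That is, $\varphi'=|\varphi'|v$ almost everywhere, $z\cdot\nu=0$ at each impact in $(0,T)$, and
\[
z(0)=-c_0v(0+)\,,\qquad z(T)=c_Tv(T-)\,.
\]
Thus $x(0)$ is a farthest point from $\varphi(0)$, and the ray leaves it along the normal. By convexity and the finite order of tangency, the ray consists of finitely many transversal chords on $[0,T]$; see \cite[Section 24.3]{Ho}.

On the first chord $z$ is parallel to $v$, so $z\cdot\nu=0$ forces $z=0$ at the first impact in $(0,T)$, if there is one. By induction $\varphi=x$ at all impacts in $(0,T)$. While the ray runs along a chord, $\varphi$ moves monotonically along the same line. Together with the values of $z(0)$ and $z(T)$, this shows that $\varphi$ stays on the chords, hence in $\overline\Omega$.

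By strict convexity, $\Sigma_\varphi$ then differs from $\partial\Omega\times(0,T)$ by a null set. The conclusion follows from Theorem \ref{t:diam} if $T=D$, and from \cite{BLR} if $T>D$.
\end{proof}

In the unit ball, a ray which does not glide has its impacts on a great circle, with constant angular step $\alpha\in(0,\pi]$ and chords of length $2\sin(\alpha/2)$. Near a diameter traversed $k$ times, \eqref{chord} gives, in tangential coordinates,
\[
\ell=2k-\frac14\sum_{j=1}^k|x_j+x_{j-1}|^2+O\Big(\sum_j|x_j|^3\Big)\,.
\]
Suppose that its first and last impacts are contacts with $f_1=t-t_0$ and $f_2=t_0+2k-t$. They are non-conjugate by this formula, and $F_1+F_2=2k-\ell\geq0$. Hence
\begin{equation}
\label{ball}
\text{the ray is of type A and flat, with Morse index }k(d-1)\,.
\end{equation}

\begin{proof}[Proof of Corollary \ref{c:exchange}]
Add to $\Sigma$ the null set $\Gamma\times\{T_0\}$, where $\Gamma=\partial\Omega\setminus(J\cup-J)$. By monotonicity we may assume $T>4$, and then condition $ii)$ of Lemma \ref{l:reduce} holds.

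Gliding rays are observed, so a critical ray has at least two impacts in $(0,T)$. If two consecutive ones lay in the same cap, then $\alpha\le\vartheta$, all of them would lie in that cap, and $T\leq3\vartheta<4$. So there are exactly two, the first in $J$ and the second in $-J$. Together with the neighbouring impacts they have times
\[
t_0\leq0<t_1\leq T_0\leq t_2<T\leq t_3\,,\qquad t_{j+1}-t_j\leq2\,.
\]
Thus $T\le T_*$, and there are no critical rays for $T>T_*$. If $T<T_*$, the ray along the axis of the caps with $t_1$ slightly less than $\min\{2,T_0\}$ misses $\overline\Sigma$.

Let $T=T_*$. All critical rays run along diameters. If $T_0\leq2$, they have contacts at $t_1=T_0$ and $t_3=T$. By \eqref{ball} with $k=2$ they are not resonant, and Theorem \ref{t:suff} applies. If $T_0>2$, they have contacts at $t_0=0$ and $t_3=6$, with $k=3$. For odd $d$ we apply Theorem \ref{t:suff} again. For even $d$ the critical ray along the axis satisfies the hypotheses of Proposition \ref{p:res}.
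\end{proof}

Our last application involves rays of type B. It shows that removing a cap from the observed boundary of a ball makes the optimal time attained in every dimension.

\begin{corollary}
Let $\Omega$ be the unit ball and $J$ a closed cap of angular diameter $\vartheta\in(0,\pi)$. The system is observable on $(\partial\Omega\setminus J)\times(0,T)$ if and only if
\[
T\geq T_*:=\max\{4,\,6\sin(\vartheta/2)\}\,.
\]
\end{corollary}

\begin{proof}
A gliding ray stays in $J$ for a time at most $\vartheta<4$. If a critical ray has $n$ impacts in $(0,T)$, then
\[
T\leq2(n+1)\sin(\alpha/2)\,,\qquad(n-1)\alpha\le\vartheta\,.
\]
This bounds $T$ by $4$ for $n\leq1$ and by $6\sin(\vartheta/2)$ for $n=2$. The bounds $8\sin(\vartheta/4)$ for $n=3$ and $5\vartheta/3$ for $n\ge4$ are strictly less than $6\sin(\vartheta/2)$. The first two bounds are approached by rays whose intermediate impacts are interior to $J$. So for $T<T_*$ some ray misses $\overline\Sigma$.

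Let $T=T_*$. A critical ray with $n=1$ is a diameter traversed twice, which is not resonant by \eqref{ball}. One with $n=2$ has $\alpha=\vartheta$, and its impacts satisfy $t_0=0$, $t_3=T$, $x_0,x_3\notin J$, with $x_1,x_2$ opposite points of $\partial J$. Let $e$ be the centre of $J$. The four contacts give
\[
F_0=t_0\,,\qquad F_3=T-t_3\,,\qquad F_j=\operatorname{dist}_{\partial\Omega}(x_j,e)-\vartheta/2\quad(j=1,2)\,.
\]
For nearby rays $F_1+F_2\geq\alpha-\vartheta$, and $F_0+F_3=w\,(\vartheta-\alpha)$ with $w$ close to $3\cos(\vartheta/2)>0$. Hence $F_0+F_3+w(F_1+F_2)\geq0$, which gives the inequality in \eqref{typeB}.

The Hamiltonian flow of $F_1$ fixes $(x_1,t_1)$ and changes the tangential velocity there in the direction of the meridian. That velocity has length $\cos(\alpha/2)$, so the flow changes $\alpha$, and with it $F_2$, at a nonzero rate. The ray is thus of type B. Theorem \ref{t:suff} and Lemma \ref{l:reduce} $ii)$ conclude the proof.
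\end{proof}

Several questions remain open.
\begin{itemize}
\item We have not proved that general position is generic, and Theorem \ref{t:cover} does not treat critical rays tangent to $\partial\Omega$ or with two conjugate contacts.
\item If $\Sigma$ is not a cylinder and has flat rays of even index, we do not know whether the finite-dimensional space of invisible solutions can be nontrivial.
\item When a resonant ray is present, the best constant $c$ in \eqref{obs} tends to zero as $T$ decreases to the optimal time. Our compactness arguments give no rate.
\end{itemize}

\section{Conclusion}
For observation sets in general position, the one-dimensional covering criterion extends to all dimensions, modulo a finite-dimensional space, once a single obstruction is added: a flat ray of odd index touching the set twice. This yields a complete answer at the optimal time for whole-boundary observation of smooth convex domains without infinite-order tangencies, and settles in the same domains the threshold case for the moving sets of \cite{AAL}.

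\begin{thebibliography}{99}
\bibitem{AAL} A. Agresti, D. Andreucci and P. Loreti, \emph{Alternating and variable controls for the wave equation}, ESAIM Control Optim. Calc. Var. 26 (2020); arXiv:1712.00797.
\bibitem{AI} S. A. Avdonin and S. A. Ivanov, \emph{Controllability types of a circular membrane with rotationally symmetric data}, Control Cybernet. 28 (1999), no. 3.
\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, \emph{Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary}, SIAM J. Control Optim. 30 (1992), 1024--1065.
\bibitem{BG1} N. Burq and P. G\'erard, \emph{Condition n\'ecessaire et suffisante pour la contr\^olabilit\'e exacte des ondes}, C. R. Acad. Sci. Paris S\'er. I Math. 325 (1997), 749--752.
\bibitem{BG2} N. Burq and P. G\'erard, \emph{Stabilisation of wave equations on the torus with rough dampings}, arXiv:1801.00983.
\bibitem{FK} C. Fermanian Kammerer, \emph{Analyse \`a deux \'echelles d'une suite born\'ee de $L^2$ sur une sous-vari\'et\'e du cotangent}, C. R. Math. Acad. Sci. Paris 340 (2005), 269--274.
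\bibitem{FPR} D. Finch, S. K. Patch and Rakesh, \emph{Determining a function from its mean values over a family of spheres}, SIAM J. Math. Anal. 35 (2004), 1213--1240.
\bibitem{Ge} P. G\'erard, \emph{Microlocal defect measures}, Comm. Partial Differential Equations 16 (1991), 1761--1794.
\bibitem{GR} K. D. Graham and D. L. Russell, \emph{Boundary value control of the wave equation in a spherical region}, SIAM J. Control 13 (1975), 174--196.
\bibitem{HZ} A. Hassell and S. Zelditch, \emph{Quantum ergodicity of boundary values of eigenfunctions}, Comm. Math. Phys. 248 (2004), 119--168.
\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III, IV}, Springer, 1985.
\bibitem{Joo} I. Jo\'o, \emph{On the control of a circular membrane I}, Acta Math. Hungar. 61 (1993).
\bibitem{Ko} P. Koosis, \emph{Introduction to $H_p$ Spaces}, 2nd ed., Cambridge University Press, 1998.
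\bibitem{LL} C. Laurent and M. L\'eautaud, \emph{Uniform observability estimates for linear waves}, ESAIM Control Optim. Calc. Var. 22 (2016), 1097--1136.
\bibitem{LLTT} J. Le Rousseau, G. Lebeau, P. Terpolilli and E. Tr\'elat, \emph{Geometric control condition for the wave equation with a time-dependent observation domain}, Anal. PDE 10 (2017), 983--1015.
\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es, Tome 1}, Masson, 1988.
\bibitem{MS} R. B. Melrose and J. Sj\"ostrand, \emph{Singularities of boundary value problems I}, Comm. Pure Appl. Math. 31 (1978), 593--617.
\bibitem{NX} J. Niu and S. Xiang, \emph{Asymptotic observable symmetry for spacetime observability of waves II: Smooth bounded domains}, arXiv:2610.35610.
\bibitem{Ta} M. E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.
\bibitem{Wei} L. Wei, \emph{Sharp observation time for wave equations with an inverse-square boundary potential}, arXiv:2610.39475.
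\bibitem{Zw} M. Zworski, \emph{Semiclassical Analysis}, American Mathematical Society, 2012.
\end{thebibliography}
\end{document}
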